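# Finding Fritz John Points on the Local Maximizers of a Functional Inequality Constraint Is CPLS-Complete at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga, Polak and Trahan showed that search directions for a constraint $\phi(z,\omega)\le 0$, $\omega\in[0,1]$, can be computed from the nearly active local maximizers of $\phi(z,\cdot)$. We determine how hard it is to find a point at which such maximizers satisfy an approximate Fritz John condition. The data are smooth, possibly nonconvex, and given by programs. A feasible starting point is supplied, and the answer may not cost more than that point. Feasibility of the answer is required only at the maximizers used and at $\omega=0$.

When the tolerance and the mesh size $q$ are written in binary, this problem is complete for the class CPLS (colored polynomial local search), already with three design variables. It is therefore at least as hard as finding hash collisions and, under randomized reductions, factoring integers.

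We also give unconditional bounds for deterministic methods which, from every state, stop or uniformly decrease a cost that is bounded below. With one design variable, $O(\log q)$ evaluations per iteration suffice. With any fixed larger number of variables, and tolerance at most a small multiple of $q^{-3}$, the optimal worst-case number is $\Theta(q)$.

## I. Introduction

In [1], Gonzaga, Polak and Trahan studied design problems whose simplest form is

$$\min\{f^o(z)\mid \phi(z,\omega)\le 0\ \ \forall\,\omega\in\Omega\},\qquad z\in\mathbb R^n,\quad \Omega=[0,1]. \tag{1}$$

The earlier method of Polak and Mayne [2] checked each search direction against all nearly active $\omega$. The method of [1] avoids this check, since its optimality function uses only the nearly active *local maximizers* of $\phi(z,\cdot)$. One global operation remains: every iteration sweeps a mesh on $\Omega$.

A local maximizer on a mesh can be found by bisection. It is therefore natural to ask whether the Fritz John condition on local maximizers can be reached by a purely local descent method, as it can when there are only a few constraints. We answer this question in two ways.

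First, we identify the complexity of the task at high precision. It is complete for the class CPLS of Krajíček, Skelley and Thapen [4], which extends the local search class PLS of [3] (Theorem 2). Hardness holds for $n=3$ and a linear cost. It also holds for minimax problems in three variables, when the answer must be no worse than the starting point. As a consequence, collision finding and, with randomization, integer factoring reduce to this task.

Second, we show that the sweep cannot be removed from a descent method (Theorem 3). For $n\ge2$ and small tolerances, every deterministic method conforming to the model of Section III must, in some iteration, make a number of evaluations proportional to the size of the mesh. This holds for every choice of state space and cost function. For $n=1$, a logarithmic number is enough.

The closest earlier results place continuous optimization problems in the classical search classes. At high precision, finding a Kuhn-Tucker point on a square is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [6], and finding an unconstrained stationary point is PLS-complete [7]. For minimax problems, finding a stationary pair with a *single* $\omega$ is PPAD-hard [8,9], even with one variable for each player [11], and needs exponentially many evaluations in high dimension [10]. Bounds polynomial in the inverse tolerance are known for (1) under concavity in $\omega$ and a regularity condition [12]. We know of no earlier problem of continuous optimization that is complete for CPLS. Nor do we know of a reduction from collision finding or factoring to PLS or PPAD.

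Several tools are borrowed. The null steps of Section IV follow Wolfe [13]. Embedding a discrete path problem in a continuous one goes back to [14]. The principle that a finite order has a least element is a known source of problems outside black-box PLS (see [15]), and adversaries with bounded records are standard in proof complexity [16]. The new ingredient is the correspondence between colors and violated constraints, together with a smooth construction that creates no spurious Fritz John points.

## II. Definitions and Assumptions

We normalize the constants in (1) as follows.

**Assumption 1.** The gradients of $f^o$ and of $\phi$ (jointly in $z$ and $\omega$) have norm at most 1 and are Lipschitz with constant 1.

**Assumption 2.** $f^o(0)=0$ and $\phi(0,\omega)\le0$ for all $\omega\in\Omega$. Also, $f^o(z)\ge-1$ whenever $\phi(z,0)\le0$.

Fix an integer $q\ge2$ and a rational $\varepsilon\in(0,1]$. Let $\Omega_q\triangleq\{0,1/q,\dots,1\}$. A point $\omega\in\Omega_q$ is a *peak at* $z$ if

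$$\phi(z,\omega-1/q)<\phi(z,\omega),\qquad \phi(z,\omega)\ge\phi(z,\omega+1/q), \tag{2}$$

where a condition involving a point outside $\Omega$ is omitted. Peaks are the left local maximizers on the mesh used in [1]. The proofs of all lemmas are in Appendix A.

**Lemma 1.** Given $z$ and $\omega\in\Omega_q$, one can find a peak $\omega'$ at $z$ with $\phi(z,\omega')\ge\phi(z,\omega)$ by $O(\log q)$ evaluations.

A *bundle at* $z$ is a list $B$, possibly empty, of at most $n+2$ pairs $(z_k,\omega_k)$ such that

$$\omega_k\text{ is a peak at }z_k,\qquad \|z_k-z\|\le\varepsilon^2,\qquad -\varepsilon^2\le\phi(z,\omega_k)\le0. \tag{3}$$

Let $g(z,B)$ be the shortest vector in the convex hull of $\nabla f^o(z)$ and the vectors $\nabla_z\phi(z,\omega_k)$. We call $(z,B)$ a *certificate* if

$$f^o(z)\le0,\qquad \phi(z,0)\le0,\qquad \|g(z,B)\|\le\varepsilon. \tag{4}$$

If $z$ is feasible and all $z_k=z$, a certificate shows that the quadratic optimality function of [1], formed with the $\varepsilon^2$-active peaks, is at least $-\varepsilon^2/2$. We allow peaks at nearby points because we do not make the finiteness assumptions of [1]. We do not require feasibility on the whole mesh, since that cannot be checked locally. Both relaxations only strengthen our lower bounds.

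**Problem PEAKS.** The input consists of $n$ in unary, $q$ and $\varepsilon$ in binary, and a program that computes the exact rational values of $f^o,\phi$ and their gradients at rational points. Its running time is bounded by a fixed polynomial in the lengths of the program and its argument. Assumptions 1 and 2 are promised to hold. The task is to find a certificate.

We use the levelled form of CPLS [4,5], with its size parameters made equal by padding. Write $[m]\triangleq\{1,\dots,m\}$.

**Problem CPLS.** The input is $m$ in binary, together with Boolean circuits describing a graph with $m$ levels of $m$ nodes. Node $x$ of level $i<m$ has a successor $N_i(x)\in[m]$ on the next level. Each node has a set of colors $C_i(x)\subset[m]$, given by a membership circuit. A further circuit computes a map $e:[m]\to[m]$. The task is to find one of the following:

- (S1) a color $\gamma\in C_1(1)$;
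- (S2) $i,x,\gamma$ with $\gamma\in C_{i+1}(N_i(x))\setminus C_i(x)$;
- (S3) $x$ with $e(x)\notin C_m(x)$.

A solution always exists. Without (S3), the path from the first node ends at a colored node. Without (S2), that color propagates back to the first node.

A *reduction* maps instances to instances, and solutions back to solutions, in polynomial time. A problem is *CPLS-complete* if it reduces to CPLS and CPLS reduces to it.

## III. An Algorithm Model

The convergence theory of [1] rests on a search map that decreases a cost from every undesirable point. We use a finite-precision version with an arbitrary nonempty state set $\Xi$. A state may contain a design, a list of tracked peaks, old gradients, or anything else.

A deterministic procedure is attached to each state. The set $\Xi$ and the procedures depend only on $(n,q,\varepsilon)$. An *evaluation* returns $f^o,\phi$ and their gradients at one point $(z,\omega)$.

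**Algorithm Model**

**Data:** $\xi\in\Xi$.

**Step 1:** Run the procedure of $\xi$. It makes at most $Q$ evaluations. It returns a real cost $c(\xi)$, together with either an answer or a successor $A(\xi)\in\Xi$.

**Step 2:** If an answer was returned, stop. Otherwise replace $\xi$ by $A(\xi)$ and go to Step 1.

We call this a *descent method* if, for every problem satisfying Assumptions 1 and 2,

1. every answer is a certificate;
2. $c$ is bounded below on $\Xi$;
3. for some $\mu>0$, $c(A(\xi))\le c(\xi)-\mu$ at every state that has a successor.

The lower bound and $\mu$ may depend on the problem. It is essential that the conditions hold at every state, and not merely along one designated run. We write $Q^*(n,q,\varepsilon)$ for the least $Q$ for which a descent method exists.

## IV. The Sweeping Algorithm

The following algorithm spreads its sweep over many passes by means of a counter $j$. Let $\tau\triangleq\varepsilon^2/8$, and let $\Lambda$ be the lattice $(\tau\varepsilon^2/(8n))\,\mathbb Z^n$.

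**Algorithm I**

**Data:** $q,\varepsilon$.

**Step 0:** Set $z=0$, $B=\emptyset$, $j=0$.

**Step 1:** If $\phi(z,0)>0$, abort with $\omega=0$. Compute $g=g(z,B)$. If $\|g\|\le\varepsilon$, stop.

**Step 2:** Round $z-\tau g$ to a nearest point $y\in\Lambda$, by a fixed rule. If $\phi(y,j/q)>0$, go to Step 4.

**Step 3:** If $j<q$, increase $j$ by one. Otherwise set $z=y$, $B=\emptyset$, $j=0$. Go to Step 1.

**Step 4:** By Lemma 1, find a peak $\omega$ at $y$ with $\phi(y,\omega)>0$. If $\phi(z,\omega)>0$, abort with $\omega$.

**Step 5:** By Carathéodory's theorem, reduce $B$ to at most $n+1$ pairs without changing $g$. Append $(y,\omega)$, set $j=0$, and go to Step 1.

A *pass* begins at Step 1 and ends on stopping, aborting, or returning to Step 1. It takes polynomial time, because $g$ is obtained from a convex quadratic program with rational data, which can be solved exactly in polynomial time [17]. A run begun at Step 0 keeps $z$ feasible on the mesh and never aborts. The aborts are needed for passes begun at other states.

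Call $(z,B,j)$ *admissible* if $B$ is a bundle at $z$, the points $z,z_k$ lie in $\Lambda$, $f^o(z)\le0$, and $0\le j\le q$. Define

$$\kappa\triangleq\frac{\varepsilon^8}{1024(q+1)},\qquad V(z,B,j)\triangleq f^o(z)+\frac{\varepsilon^4}{64}\|g(z,B)\|^2-\kappa j. \tag{5}$$

**Lemma 2.** Suppose Assumptions 1 and 2 hold. If a pass from an admissible state neither stops nor aborts, then it produces an admissible state, moves $z$ by at most 1, and lowers $V$ by at least $\kappa$.

In particular, Algorithm I takes time polynomial in $q$, $1/\varepsilon$ and the input length. The classification below concerns the binary encoding of $q$ and $\varepsilon$.

**Theorem 1.** PEAKS reduces to CPLS.

*Proof.* Let $I\triangleq\lceil3/\kappa\rceil+2$. Call a state *timely at level* $i$ if it is admissible and

$$\|z\|\le i\le I,\qquad V(z,B,j)\le1-(i-1)\kappa. \tag{6}$$

A state timely at level $I$ has $f^o(z)\le V+1<-1$. By Assumption 2, its pass aborts in Step 1.

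Timely states have encodings of polynomial length. Choose $m>I$, with polynomially many bits, so that $[m]$ can encode all such states and one further symbol $\langle\omega\rangle$ for each $\omega\in\Omega_q$. Let 1 encode the initial state. Identify the mesh points with the first $q+1$ colors. The nodes of level $i$ are of three kinds.

(a) A state $(z,B,j)$ timely at level $i$ has the colors

$$\{\omega\in\Omega_q\mid\phi(z,\omega)>0\}\ \cup\ \{\omega\in\Omega_q\mid\omega<j/q,\ \phi(y,\omega)>0\}, \tag{7}$$

where $y$ is defined as in Step 2. Its successor is the state produced by one pass. If the pass aborts with $\omega$, the successor is $\langle\omega\rangle$. If the pass stops, the successor is the state itself.

(b) The node $\langle\omega\rangle$ has the single color $\omega$ and is its own successor.

(c) Every other node has all colors and is its own successor.

Put $e(\langle\omega\rangle)=\omega$, and let $e$ be constant on the remaining nodes. All these objects are computable in polynomial time.

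The initial state is timely at level 1 and has no color, so (S1) cannot occur. No state is timely at level $m$, so (S3) cannot occur. Nodes of kinds (b) and (c) cannot give (S2).

Consider a timely state whose pass does not stop. If it aborts with $\omega$, then $\omega$ belongs to the first set in (7). Otherwise $i<I$, and by Lemma 2 the successor is timely at level $i+1$. There are three possibilities.

- The counter increases. Since $\phi(y,j/q)\le0$, no color is added.
- The successor is $(y,\emptyset,0)$. Then $j=q$ and $\phi(y,1)\le0$, so its colors form the second set in (7).
- Step 5 is executed. The colors of the successor form the first set in (7).

Hence (S2) occurs only at a timely state whose pass stops. There $(z,B)$ is a certificate. ∎

## V. The Hard Problems

We now convert a colored graph into a smooth problem. A *layout* of size $m$ and dimension $\nu\in\{1,2\}$ has levels $0,\dots,\ell$, where $1\le\ell\le m+1$. Each level is a family of pairwise disjoint closed axis-parallel boxes in $[-m,m]^\nu$. The boxes have integer corners and may be degenerate. Each box $X$ has a *drain* $d(X)\in X\cap\mathbb Z^\nu$ and a color set $C(X)\subset[m]$. We require that

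- the drain of each box $X$ of level $i<\ell$ lies in a box $X^+$ of level $i+1$;
- level 0 consists of the box $\{0\}$, which has no color;
- each box $X$ of level $\ell$ has exactly one color $\gamma(X)$.

A *fault* is a pair $(X,\gamma)$ with $\gamma\in C(X^+)\setminus C(X)$.

Let $\sigma(x)=6x^5-15x^4+10x^3$ on $[0,1]$, with $\sigma=0$ to the left and $\sigma=1$ to the right. This function is $C^2$ and strictly increasing on $[0,1]$, and $0\le\sigma'\le15/8$. For a box $X=\prod_j[l_j,r_j]$, possibly a single point, and $u\in\mathbb R^\nu$, define

$$\beta_X(u)\triangleq\prod_{j=1}^{\nu}\sigma(u^j-3l_j+1)\,\sigma(3r_j-u^j+1). \tag{8}$$

If $X\subset Y$, then $\beta_X\le\beta_Y$. The functions belonging to distinct boxes of one level have disjoint closed supports.

Put $R\triangleq5m$ and $w_\gamma\triangleq5\gamma-2$. For $w\in[0,R]$, let

$$K_X(w)\triangleq\sum_{\gamma\in C(X)}\sigma(2-|w-w_\gamma|). \tag{9}$$

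The terms have disjoint supports, so $0\le K_X\le1$.

We define a function $P(u,s,w)\in[0,1]$ in stages along a further variable $s$. In stage $i$, $0\le i<\ell$, put $p=s-i(R+2)\in[0,R+2]$. Below, $X$ ranges over level $i$ and $Y$ over level $i+1$.

(a) *Contraction*, $0\le p\le R$. With $\lambda=\sigma(p/R)$,

$$P=\sum_X\beta_{(1-\lambda)X+\lambda d(X)}\,(1-K_X). \tag{10}$$

(b) *Recoloring*, $R\le p\le R+1$. With $\lambda=\sigma(p-R)$,

$$P=\sum_X\beta_{d(X)}\,\bigl(1-(1-\lambda)K_X-\lambda K_{X^+}\bigr). \tag{11}$$

(c) *Expansion*, $R+1\le p\le R+2$. With $\lambda=\sigma(p-R-1)$,

$$P=(1-\lambda)\sum_X\beta_{d(X)}(1-K_{X^+})+\lambda\sum_Y\beta_Y(1-K_Y). \tag{12}$$

For $s\le0$, use (10) of stage 0. One further phase follows the last stage.

(d) *Closing*, $p=s-\ell(R+2)\ge0$. With $X$ ranging over level $\ell$,

$$P=\sum_X\beta_X\,\Bigl(1-\sigma\bigl(2+R\sigma(p/R)-|w-w_{\gamma(X)}|\bigr)\Bigr). \tag{13}$$

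Then $P=0$ for $s\ge S\triangleq\ell(R+2)+R$. Define

$$\Phi(u,s,w)\triangleq(S+2)(1-P)-s+(s-S)\sigma(s-S). \tag{14}$$

Appendix A shows that there is an absolute integer constant $M$ such that $Mm^2$ bounds $S$ and the norms of the first and second derivatives of $(S+2)P$ and $\Phi$. Put $\Gamma\triangleq Mm^2R^2$. For $z\in\mathbb R^{\nu+1}$, our first problem has the data

$$f^o(z)=-Rz^{\nu+1}/\Gamma,\qquad \phi(z,\omega)=\Phi(Rz,R\omega)/\Gamma. \tag{15}$$

Our second problem is $\min_z\max_\omega\phi(z,\omega)$, written in the form (1):

$$\min\{t\mid \tfrac12(\phi(z,\omega)-t)\le0\ \ \forall\,\omega\in\Omega\}. \tag{16}$$

The constraint gradients in (16) are positively linearly independent everywhere, as assumed in [1].

**Lemma 3.** There is an absolute constant $\varepsilon_0>0$ with the following property. For every layout of size $m$, problems (15) and (16) satisfy Assumptions 1 and 2. Suppose $q\ge5m$ and $\varepsilon\le\varepsilon_0m^{-3}$. Take a certificate for either problem, allowing a bundle of any finite length, and write $Rz=(u,s)$. Then $s$ lies in the recoloring phase of some stage $i$. Moreover, there are a fault $(X,\gamma)$, with $X$ on level $i$, and an index $k$ such that

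$$\|u-3d(X)\|_\infty<1,\qquad |R\omega_k-w_\gamma|<2. \tag{17}$$

**Theorem 2.** PEAKS is CPLS-complete. It remains so for $n=3$ and linear $f^o$. It also remains so for minimax problems in three variables, written as in (16).

*Proof.* By Theorem 1, only hardness remains. Given a CPLS instance, put $N_m(x)=N_{m+1}(x)=x$ and $C_{m+1}(x)=\{e(x)\}$. Form a layout with $\nu=2$ and $\ell=m+1$. For odd $i$, node $x$ of level $i$ is represented by

$$X=\{x-1\}\times[0,m-1],\qquad d(X)=(x-1,\,N_i(x)-1),\qquad C(X)=C_i(x). \tag{18}$$

For even $i\ge2$, interchange the two coordinates.

The box $X^+$ then represents $N_i(x)$, and the origin lies in the box of node 1 on level 1. Faults on level 0, on levels $1,\dots,m-1$, and on level $m$ give solutions of types (S1), (S2) and (S3), respectively.

A point $(u,s,w)$ determines a stage, at most one relevant box on each of two levels, and at most one relevant term of (9). Hence $\Phi$ and its gradient can be computed with a bounded number of calls to the circuits. The formulas are piecewise polynomial with rational coefficients, so exact evaluation takes polynomial time.

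Take $q=5m$ and $\varepsilon=\varepsilon_0m^{-3}$. By Lemma 3, every certificate for (15) or (16) identifies, through (17), a short list of pairs that contains a fault. We test each pair. ∎

**Corollary 1.** The following problems reduce to each restricted form of PEAKS in Theorem 2:

(a) every problem in PLS;

(b) finding two distinct inputs with the same output, for a Boolean circuit with more input bits than output bits;

(c) integer factoring, under randomized polynomial-time reductions.

*Proof.* By [4], every NP search problem whose totality is provable in the bounded arithmetic theory $T^2_2$ reduces to CPLS. This includes PLS. It also includes (b), because $T^2_2$ proves the weak pigeonhole principle [18]. Factoring reduces to (b) in randomized polynomial time [19]. Now apply Theorem 2. ∎

## VI. The Cost of an Iteration

The next result uses no unproved hypothesis from complexity theory.

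**Theorem 3.** There are absolute constants $\alpha>0$ and $q_0$ such that:

(a) $Q^*(n,q,\varepsilon)=O(q+n)$ for all $n,q,\varepsilon$;

(b) $Q^*(1,q,\varepsilon)=O(\log q)$ for all $q,\varepsilon$;

(c) $Q^*(n,q,\varepsilon)\ge\alpha q$ if $n\ge2$, $q\ge q_0$ and $\varepsilon\le\varepsilon_0q^{-3}$.

*Proof.* (a) A state is a point $z$ with a list $B$ of at most $n+2$ pairs. Its procedure checks whether $(z,B,0)$ is admissible and $z$ is feasible on $\Omega_q$. If not, it returns cost 2 and successor $(0,\emptyset)$. Otherwise it returns cost $V(z,B,0)\in[-1,1]$, and runs Algorithm I from this state until it stops or resets $j$. No abort can occur, and the new point is feasible on $\Omega_q$. By Lemma 2 this is a descent method, and it makes $O(q+n)$ evaluations per iteration.

(b) Write $f=f^o$. Each procedure first evaluates $f'(0)$. If $|f'(0)|\le\varepsilon$, it returns cost 0 and the certificate $(0,\emptyset)$. Otherwise we may assume, by reflection, that $f'(0)<-\varepsilon$.

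Let $\eta=\varepsilon^2/2$ and $x_j=j\eta$. Choose $J$ with $\varepsilon x_J/4>1$. The states are the pairs $(j,\omega)$ with $0\le j\le J$ and $\omega\in\Omega_q$. Call a state *blocked* if

$$\phi(x_j,\omega)>0,\quad\text{or}\quad f'(x_j)\ge-\varepsilon/2,\quad\text{or}\quad f(x_j)>-\varepsilon x_j/4. \tag{19}$$

By Assumption 2, $(J,0)$ is blocked and no state $(0,\omega)$ is blocked. An unblocked state has cost $J+1$ and successor $(J,0)$.

A blocked state $(j,\omega)$ has cost $j$. Its procedure applies Lemma 1 to obtain a peak $\omega'$ at $x_j$. If $(j-1,\omega')$ or $(j-1,0)$ is blocked, it returns such a state as the successor.

Otherwise let $z=x_{j-1}$. Then

$$f(z)\le-\varepsilon z/4\le0,\qquad f'(z)<-\varepsilon/2,\qquad \phi(z,0)\le0,\qquad \phi(z,\omega')\le0.$$

Assumption 1 gives $f(x_j)\le f(z)-\eta\varepsilon/2+\eta^2/2\le-\varepsilon x_j/4$. So the third alternative in (19) fails. If the second holds, then $|f'(z)|\le\varepsilon$ and $(z,\emptyset)$ is a certificate. If the first holds, then $\phi(x_j,\omega')>0\ge\phi(z,\omega')$. Hence $\phi(z,\omega')\ge-\eta$ and $\partial_z\phi(z,\omega')\ge-\eta$. Since $f'(z)<0$, the single pair $(x_j,\omega')$ gives a certificate at $z$.

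(c) It suffices to treat $n=2$ with bundles of any length, since dummy variables can then be added. Let $m=\lfloor q/5\rfloor$. An *instance* consists of a linear order $\prec$ on $[m]$ and a map $e:[m]\to[m]$ without fixed points.

*The layout.* Take $\nu=1$ and $\ell=m$. For $i<m$, the nodes of level $i$ are the pairs $(a,b)\in[m]^2$ with $b-a=m-1-i$. Put

$$d(a,b)=a+b-m-1,\qquad C(a,b)=\{\gamma\in[m]\setminus[a,b]\mid\gamma\prec a,\ \gamma\prec b\}. \tag{20}$$

For $a<b$, the successor of $(a,b)$ is $(a+1,b)$ if $b\prec a$, and $(a,b-1)$ otherwise. The box of a node is the smallest interval containing its drain and the drains of its predecessors. Adjacent drains on one level differ by 2. The integer between them is the drain of one node of the preceding level, and that node has only one successor. Hence the boxes are disjoint. Level $m$ has, for each $x$, the box $\{d(x,x)\}$ with color $e(x)$.

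There is no fault on a level $i<m-1$. For example, let $b\prec a$ and $\gamma\in C(a+1,b)$. Then $\gamma\prec b\prec a$, so $\gamma\ne a$ and $\gamma\in C(a,b)$. The other case is symmetric. Thus faults occur only at nodes $(x,x)$ with $x\prec e(x)$.

*Records.* An evaluation of (15) involves a bounded number of nodes and at most one term of (9). It is therefore determined by the order on a bounded set of elements and by at most one value $e(x)$. Both the set and $x$ depend only on the point evaluated. We say that the evaluation *mentions* these elements, including $x$ and $e(x)$. Let $c_1\ge2$ be an absolute bound on their number.

A *record* is a linearly ordered subset $E\subset[m]$, with a partial map $e:E\to E$ such that $e(x)\prec x$ wherever it is defined. Every record extends to an instance.

A record with $|E|\le m-c_1$ can be extended to a record that determines any one evaluation. Insert the required elements anywhere in the order. If $e(x)$ is required and undefined, let it be an unused element, placed below all the others. This adds at most $c_1$ elements.

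*The adversary.* Suppose a descent method exists with $c_1(2Q+1)\le m$. There are finitely many instances, so one lower bound on $c$ and one $\mu>0$ serve for all of them.

Run the procedure of any state $\xi_0$, building a record to answer its evaluations. If it returns a successor $\xi_1$, extend the record to answer the procedure of $\xi_1$. At most $2c_1Q$ elements are in use. Both runs occur on any instance extending this record, so the costs returned satisfy $c(\xi_1)\le c(\xi_0)-\mu$.

Now retain only the elements mentioned, and the values of $e$ used, in the run of $\xi_1$. These form a record of at most $c_1Q$ elements, which still determines that run. Repeat the construction from $\xi_1$. The costs fall by at least $\mu$ each time and are bounded below. Hence some run returns an answer $(z,B)$.

Write $Rz=(u,s)$. At most one $x$ satisfies $|u-3d(x,x)|<1$. If there is one, extend the record so that $e(x)$ is defined. Then extend the record to an instance. On this instance the method returns $(z,B)$, but no fault satisfies (17). By Lemma 3 the answer is not a certificate, which is a contradiction.

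Therefore $c_1(2Q+1)>\lfloor q/5\rfloor$, and (c) follows. ∎

## VII. Conclusions

Local maximizers give a short, locally checkable optimality test for problem (1). At high precision, finding a point that passes the test is CPLS-complete from three design variables on. From two design variables on, and for small tolerances, a descent method must in the worst case do work comparable to a full sweep within one iteration. In this sense the sweep retained in [1] is necessary.

These are worst-case results. The hard problems are nonconvex, and their constraints have flat pieces that the finiteness assumptions of [1] exclude. The minimax result uses the requirement that the answer be no worse than the starting point. We have not determined the complexity of the minimax problem without that requirement, nor whether PEAKS is CPLS-complete for $n=2$.

## Appendix A. Proofs for Sections II, IV and V

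**Proof of Lemma 1.** Rank the mesh points by the value of $\phi(z,\cdot)$, breaking ties in favor of the point further left. A peak is a point that ranks above its neighbors.

Maintain an interval of mesh points and an incumbent in it that ranks above the mesh points immediately outside the interval. Begin with $\Omega_q$ and $\omega$. Probe a middle point of the longer side of the incumbent. The higher-ranking of the two points becomes the incumbent. Discard the other point, together with everything beyond it.

This preserves the invariant. The length of the longer side is at least halved by every two probes. After $O(\log q)$ probes only the incumbent remains, and it is the required peak. ∎

**Proof of Lemma 2.** We have $\varepsilon<\|g\|\le1$ and $y=z-\tau g+\delta$, where $\|\delta\|\le\tau\varepsilon^2/8\le\tau\|g\|^2/8$. Hence

$$\|y-z\|\le\tfrac98\tau\|g\|\le\varepsilon^2. \tag{A1}$$

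Let $h$ be $f^o$ or one of the functions $\phi(\cdot,\omega)$, and suppose $\langle\nabla h(z),g\rangle\ge\|g\|^2/2$. By Assumption 1 and $\tau\le1/8$,

$$h(y)-h(z)\le\tau\|g\|^2\Bigl(-\tfrac12+\tfrac18+\tfrac{81}{128}\tau\Bigr)\le-\tfrac14\tau\|g\|^2\le-\frac{\varepsilon^4}{32}. \tag{A2}$$

*Case 1. The counter increases.* The conclusion is immediate from (5).

*Case 2. The point $y$ is accepted.* Since $g$ is the shortest vector in the hull, $\langle\nabla f^o(z),g\rangle\ge\|g\|^2$. Thus (A2) applies to $f^o$, and the new state is admissible. The change in $V$ is at most $-\varepsilon^4/32+\varepsilon^4/64+\kappa q\le-\kappa$.

*Case 3. Step 5 is executed.* Here $\phi(z,\omega)\le0<\phi(y,\omega)$. By (A1) and Assumption 1, the new pair satisfies (3). Put $v=\nabla_z\phi(z,\omega)$. By (A2), we must have $\langle v,g\rangle<\|g\|^2/2$. With $\lambda=\|g\|^2/8$,

$$\|g+\lambda(v-g)\|^2\le\|g\|^2-\lambda\|g\|^2+4\lambda^2\le\|g\|^2-\varepsilon^4/16. \tag{A3}$$

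The vector on the left lies in the new hull. So the change in $V$ is at most $-\varepsilon^8/1024+\kappa q=-\kappa$. ∎

**Proof of Lemma 3.** We first check the assumptions.

Each of (10)–(13) defines a $C^2$ function for all $s$. The absolute values cause no difficulty, because the corresponding terms are constant near $w=w_\gamma$. Adjacent formulas agree at their common boundary, where $\sigma'$ and $\sigma''$ vanish in the factors depending on $s$. Hence $P$ is $C^2$.

In (10), the scaled faces $3l_j,3r_j$ move with speed at most $6m(15/8)/R<3$. In (13), the radius $2+R\sigma(p/R)$ grows with speed less than 2. Their second derivatives are bounded by an absolute constant. Only a bounded number of terms are nonzero near any point. So the first and second derivatives of $P$ are bounded by an absolute constant. Since $S\le21m^2$, the constant $M$ exists, and Assumption 1 follows for (15) and (16).

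Next, $\Phi(0,0,w)=0$ for all $w$, and $\Phi\ge-S$ everywhere. Also,

$$\Phi(u,s,w)=2-(s-S)\bigl(1-\sigma(s-S)\bigr)\ge1\qquad\text{for }s\ge S. \tag{A4}$$

Since $S\le\Gamma$, Assumption 2 holds for both problems.

Set $\varepsilon_0\triangleq1/(160M)$, so that $\varepsilon\le R/(32\Gamma)$. Consider a certificate. Its bundle is nonempty, because the cost gradient has norm greater than $\varepsilon$. In both problems $\phi(z,\omega_k)\le0$; for (16) this follows from $\phi(z,\omega_k)\le t\le0$. Hence $s<S$ by (A4).

We claim that there are weights $\mu_k\ge0$, of sum at most 1, for which the vector

$$(D_u,D_s)\triangleq(S+2)\sum_k\mu_k\nabla_{(u,s)}P(u,s,R\omega_k)$$

satisfies $\|(D_u,1+D_s)\|\le1/8$. For (15), take the weights of the constraint gradients in $g$. Then $g=-(R/\Gamma)(D_u,1+D_s)$, which gives the claim. For (16), let $\bar\mu$ be the total weight of the constraint gradients. The $t$-component of $g$ is $1-3\bar\mu/2$, so $\bar\mu\ge1/2$. After division by $\bar\mu$, the weights give a convex combination of the vectors $\nabla_z\phi(z,\omega_k)$ of norm at most $4\varepsilon$. The claim follows again. In particular,

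$$\|D_u\|\le\tfrac18,\qquad D_s\le-\tfrac78. \tag{A5}$$

*Case 1. Contraction, or $s\le0$.* At most one box contributes near $(u,s)$. So $(D_u,D_s)$ is a multiple of the gradient of one moving function $\beta$. For each coordinate in (8), at least one of the two factors equals 1 and has zero gradient. The bound on the speed of the faces therefore gives

$$|\partial_s\beta|\le3\sum_j|\partial_{u^j}\beta|\le5\|\nabla_u\beta\|.$$

Thus $|D_s|\le5/8$, contrary to (A5).

*Case 2. Expansion.* The functions $\beta_{d(X)}$ have disjoint supports, and $\beta_{d(X)}\le\beta_{X^+}$. Hence $\sum_{X:X^+=Y}\beta_{d(X)}\le\beta_Y$ for each $Y$. By (12), $\partial_sP\ge0$, contrary to (A5).

*Case 3. Closing.* We first show that $\partial_sP(Rz_k,R\omega_k)\ge0$. The point $Rz_k$ is within distance $R\varepsilon^2\le1/(32Mm^2)<1$ of $(u,s)$. So it lies in the last expansion phase or in the closing phase. In the former, the inequality was shown in Case 2.

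In the latter, $P(Rz_k,w)$ has the form $\beta\,(1-\sigma(\rho-|w-w_\gamma|))$, with $\beta\ge0$ and $\rho\ge2$. The derivative $\partial_sP$ can be nonzero only if $\beta>0$ and $0<\rho-|w-w_\gamma|<1$. At such a point $|w-w_\gamma|>1$. The scaled mesh has spacing $R/q\le1$, so the adjacent mesh point toward $w_\gamma$ gives a strictly larger value of $\Phi$. Such a point is not a peak. Therefore $\partial_sP(Rz_k,R\omega_k)=0$.

The bound on second derivatives now gives $(S+2)\,\partial_sP(u,s,R\omega_k)\ge-1/32$ for each $k$. Thus $D_s\ge-1/32$, contrary to (A5).

*Case 4. Recoloring.* This is the only remaining possibility. By (A5), $\partial_sP(u,s,R\omega_k)<0$ for some $k$. By (11), there is a box $X$ with

$$\beta_{d(X)}(u)>0,\qquad K_{X^+}(R\omega_k)>K_X(R\omega_k).$$

By (9), some $\gamma\in C(X^+)\setminus C(X)$ satisfies $|R\omega_k-w_\gamma|<2$. The pair $(X,\gamma)$ is a fault, and (17) holds. ∎
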